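# How many faces does a large grain have? Random periodic Laguerre tessellations with prescribed volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of polycrystals can be generated by drawing seeds uniformly in a periodic box and using optimal transport to give the Laguerre cells prescribed volumes. We determine the order of the number of faces that each grain receives. Suppose that the mean grain volume is 1. Under a moment condition on the other volumes, a grain of large volume $M$ has of order $M^{(d-1)/(d+1)}$ faces, in expectation and with high probability, for $M$ up to a fixed fraction of the box. In three dimensions this is $\sqrt M$, whereas a grain surrounded by grains of bounded diameter has at least of order $M^{2/3}$ faces. The proof rests on a regularity theorem at a conical point for the Monge–Ampère equation with a discrete right-hand side.

## 1 Introduction

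Semi-discrete optimal transport is an efficient way to build representative volume elements (RVEs) whose grains have specified volumes [1, 2]. In their numerical tests, Bourne, Pearce and Roper [2, Section 5] draw up to 100,000 uniform seeds in a periodic box and prescribe equal, two-valued or log-normal volumes. The user chooses the volumes, but the topology of the tessellation is left to the transport problem. We ask how the number of faces of a grain depends on the volume prescribed for it.

Relations between the size of a cell and its number of faces go back to Lewis [14], and have been studied extensively for Poisson–Voronoi tessellations. The closest results to ours are those of Calka and Schreiber [4] and Calka, Schreiber and Yukich [5] on Poisson–Voronoi cells conditioned to have a large inradius, where the exponent $(d-1)/(d+1)$ also appears. Those cells are cut out by a Poisson process of half-spaces and are dual to random convex hulls. In our problem each half-space depends on all the seeds through a nonlinear system. For equal volumes, estimates on displacements and cell radii can be found in [8, 6]. We know of no earlier result relating face numbers to prescribed volumes.

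The following heuristic suggests the answer. A grain of large volume $M$ is nearly a ball of radius $R\asymp M^{1/d}$. The grains of the $N$ seeds nearest to its own seed are pushed into a shell of thickness $N/R^{d-1}$ around it. A polytope with $N$ faces deviates from the ball by about $RN^{-2/(d-1)}$. The two lengths agree when $N\asymp M^{(d-1)/(d+1)}$.

A proof requires control of the curvature of the grain down to the size of one face. The continuum analogue is the regularity of the free boundary in the Monge–Ampère obstacle problem, established by Savin [15], Huang, Tang and Wang [10], and Jin, Tu and Xiong [11]. Their curvature estimates assume a positive density that is at least Hölder continuous. Our right-hand side is a sum of Dirac masses, so we prove an estimate that only requires equidistribution. We use the perturbation and compactness methods of Caffarelli [3] and Savin [16]. The model solution in Section 3 is dual to the paraboloid solution in [11], and singular operators of the type used there appear in [10].

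**Outline of the paper.** Section 2 describes the model and relates it to the Monge–Ampère equation. Section 3 contains the deterministic regularity theory. In Section 4 we apply it to random seeds and count faces. Section 5 gives consequences for RVEs.

**Summary of main contributions.**

- Theorem 4.5: A grain of volume $M$ has of order $(1+M)^{(d-1)/(d+1)}$ faces on average, in every dimension $d\ge2$ and uniformly in the number of grains. The same bounds hold with probability tending to 1 as $M\to\infty$.
- Theorem 3.4: A second-order estimate at a conical point, for convex functions whose Monge–Ampère measure is only approximately uniform.
- Section 5: The neighbours of a large grain are flattened at a polynomial rate, and the expected total number of faces is linear in the number of grains.

## 2 Laguerre cells and the Monge–Ampère equation

### 2.1 Notation

Let $d\ge2$ and
$$\alpha=\frac{d-1}{d+1}.$$
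We write $|E|=\mathcal L^d(E)$ for volume and $B_r$ for the open ball of radius $r$ centred at $0$. A *face* of a polytope is a face of dimension $d-1$. The positive constants $c,C$ may change from line to line.

**Periodic domain.** Fix a lattice $\Lambda_0\subset\mathbb R^d$ of covolume 1. Let $\Lambda=n^{1/d}\Lambda_0$ and let $V$ be its Voronoi cell at the origin, so that $|V|=n$.

**Seeds and volumes.** The seeds $y_1,\dots,y_n$ are independent and uniform in $V$. The target volumes $m_1,\dots,m_n>0$ are deterministic, with sum $n$. Put $\overline Y=\{y_1,\dots,y_n\}+\Lambda$. We call all points of $\overline Y$ seeds, and extend volumes and weights to $\overline Y$ periodically.

**Laguerre cells.** For weights $w$ and $y\in\overline Y$, let
$$L_y=\{x\in\mathbb R^d:\ |x-y|^2-w_y\le|x-y'|^2-w_{y'}\ \ \forall\,y'\in\overline Y\}.$$
We take $w$ to maximise the periodic Kantorovich function. Then the cells are uniquely determined convex polytopes with $|L_y|=m_y$; see [2, Lemma 2.2 and Theorem 2.5].

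**The chosen grain.** We study $K=L_{y_1}$. Let $M=m_1$ be its volume and $N$ its number of faces. We normalise so that $y_1=0$ and $w_{y_1}=0$. Modulo $\Lambda$, the other seeds remain independent and uniform.

**Monge–Ampère measure.** For a convex function $u$, let $\mu_u(E)=|\partial u(E)|$. For an invertible linear map $T$, define
$$u^T=|\det T|^{-2/d}\,u\circ T,\qquad\text{so that}\qquad \mu_{u^T}(E)=\frac{\mu_u(TE)}{|\det T|}.\tag{2.1}$$
We use the standard theory of Alexandrov solutions [7, 9]. In particular, by [9, Lemma 1.4.1], for bounded open $E$,
$$u\ge v\text{ in }E,\quad u=v\text{ on }\partial E\quad\Longrightarrow\quad\partial u(E)\subseteq\partial v(E).\tag{2.2}$$

### 2.2 The convex potential

**Lemma 2.1.** *There is a convex function $u:\mathbb R^d\to\mathbb R$ with*
$$u(0)=0,\qquad \partial u(0)=K,\qquad \mu_u=\sum_{y\in\overline Y}m_y\delta_y,\qquad \big|u(y)-\tfrac12|y|^2\big|\le Cn^{2/d}.$$
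*Call a seed $y\neq0$ a* neighbour *if $u$ is affine on $[0,y]$. Then $N$ is at most the number of neighbours, which is at most $Cn$. Here $C$ depends only on $\Lambda_0$.*

*Proof.* Put $a_y=(|y|^2-w_y)/2$ and $\varphi(x)=\max_{y\in\overline Y}(x\cdot y-a_y)$. The maximum is attained at $y$ exactly when $x\in L_y$. Let $u$ be the Legendre transform of $\varphi$. Since no cell is empty, $u(y)=a_y$ and $\partial u(y)=L_y$ for every seed. The cells cover $\mathbb R^d$ and $\varphi$ is differentiable almost everywhere, which gives the formula for $\mu_u$.

The function $\varphi-|\cdot|^2/2$ is $\Lambda$-periodic, and hence so is $u-|\cdot|^2/2$. If $x\in\partial u(y)$ and $\xi\in\Lambda$, then
$$x\cdot\xi\le u(y+\xi)-u(y)=y\cdot\xi+\tfrac12|\xi|^2,$$
so $x-y\in V$. Thus $u-|\cdot|^2/2$ is periodic and $Cn^{1/d}$-Lipschitz, and vanishes at $0$. The stated bound follows.

We have $K=\{x: x\cdot y\le u(y)\ \forall\,y\in\overline Y\}$. Each face therefore lies in a hyperplane $x\cdot y=u(y)$, and different faces give different seeds $y\ne0$. For $x$ in that face and $0\le t\le1$, the inequalities $t\,x\cdot y\le u(ty)\le tu(y)$ show that $y$ is a neighbour. Finally, a neighbour satisfies $u(y)=2u(y/2)$, so $|y|\le Cn^{1/d}$. There are at most $Cn$ such seeds. ∎

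### 2.3 Nearly uniform Monge–Ampère measures

Until the end of Section 3, $u$ denotes a general convex function.

**Definition 2.1.** A measure $\mu$ is *$\varepsilon$-uniform* in $\Omega$ if $\big|\mu(E)-|E|\big|\le\varepsilon$ for every convex Borel set $E\subseteq\Omega$.

We fix the exponents
$$\gamma=\frac1{2(d+1)^2},\qquad q=\frac4\gamma.$$

**Lemma 2.2.** *Let $\Omega$ be bounded, open and convex, and let $u,v$ be convex and Lipschitz on $\overline\Omega$. Suppose that $\mu_u$ is $\varepsilon$-uniform in $\Omega$, where $0<\varepsilon\le1$.*

1. *If $\mu_v\le\mathcal L^d$ in $\Omega$ and $u\le v$ on $\partial\Omega$, then $u\le v+C\varepsilon^\gamma$ in $\Omega$.*
2. *If $\mu_v\ge\mathcal L^d$ in $\Omega$ and $u\ge v$ on $\partial\Omega$, then $u\ge v-C\varepsilon^\gamma$ in $\Omega$.*

*The constant depends only on $d$ and on bounds for the diameter and the Lipschitz constants.*

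*Proof.* Let $t=\varepsilon^\gamma/2$. In the first case put $\tilde v=v+t(\max v-v)$ and $f=(u-\tilde v)_+$. Extended by zero, $f$ is Lipschitz on $\mathbb R^d$. For $a>0$, applying (2.2) to $u$ and $\tilde v+a$ gives
$$\mu_u(\{f>a\})\le(1-t)\,|\{f>a\}|.$$
Integrate in $a$, and then cut $\Omega$ by a grid of side $h=\varepsilon^{1/(d+1)}$. This yields
$$t\int f\,dy\le\Big|\int f\,d(\mathcal L^d-\mu_u)\Big|\le C(h+\varepsilon h^{-d})\le C\varepsilon^{1/(d+1)}.$$
Since $f$ is Lipschitz, $\int f\ge c(\max f)^{d+1}$. Hence $\max f\le C\varepsilon^\gamma$, and $|\tilde v-v|\le Ct$ gives the claim.

In the second case use $\tilde v=v-t(\max v-v)$ and $f=(\tilde v-u)_+$. Now $\mu_u(\{f>a\})\ge(1+t)|\{f>a\}|$, and the rest is unchanged. ∎

**Lemma 2.3.** *Let $U$ be smooth on an open convex set $\Omega$, with $D^2U>0$ and $\det D^2U=1$. Let $\delta_k\to0$ be positive. Let $u_k$ be convex, with $|u_k-U|\le C\delta_k$ and with $\mu_{u_k}$ being $\delta_k^q$-uniform in $\Omega$. Then a subsequence of $(u_k-U)/\delta_k$ converges locally uniformly to a smooth solution $g$ of*
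$$\operatorname{tr}\big((D^2U)^{-1}D^2g\big)=0.$$

*Proof.* By a diagonal argument it suffices to work in a ball $B=y_0+B_r\Subset\Omega$. The $u_k$ are uniformly Lipschitz on $B$. Let $v_k$ be the Alexandrov solution of $\det D^2v_k=1$ in $B$ with $v_k=u_k$ on $\partial B$. By comparison,
$$v_k\ge u_k+\tfrac12(|y-y_0|^2-r^2),$$
with equality on $\partial B$. By (2.2) the $v_k$ are also uniformly Lipschitz. Lemma 2.2 now gives $|u_k-v_k|\le C\delta_k^4$.

In particular, $v_k\to U$ uniformly. Since $U$ is strictly convex, the sections of $v_k$ of a small fixed height about any given point of $B$ are compactly contained in $B$ for large $k$. The interior estimates for $\det D^2v=1$ (see [7]) therefore bound $v_k$ in $C^3_{\rm loc}(B)$. The uniformly bounded functions $(v_k-U)/\delta_k$ solve linear equations with coefficient matrices
$$\int_0^1\operatorname{cof}\big((1-t)D^2U+tD^2v_k\big)\,dt,$$
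which converge to $(D^2U)^{-1}$ in $C^{0,1/2}_{\rm loc}$. The Schauder estimates finish the proof. ∎

## 3 Regularity at a conical point

In this section constants depend only on $d$.

### 3.1 Coordinates and comparison

On the half-space $\{y_d>0\}$ we use coordinates $(p,z)$ defined by
$$y=(sp,s),\qquad p\in\mathbb R^{d-1},\qquad z=\tfrac2d\,s^{d/2}.$$
The set $\Gamma_r=\{|p|_\infty<r,\ 0<z<r\}$ is an open pyramid with apex $y=0$. Put $b=1+2/d$. For a smooth function $\eta(p,z)$, define
$$H[\eta]=\begin{pmatrix}D_p^2\eta&\nabla_p\eta_z\\ \nabla_p\eta_z^{\mathsf T}&\eta_{zz}+b\eta_z/z\end{pmatrix},\qquad \mathcal A\eta=\operatorname{tr}H[\eta]=\Delta_p\eta+\eta_{zz}+\frac bz\eta_z.$$
For $\xi=(\xi',\xi_d)$, the chain rule gives
$$\xi\cdot D_y^2(s\eta)\,\xi=\zeta\cdot H[\eta]\,\zeta,\qquad \zeta=\big(s^{-1/2}(\xi'-p\xi_d),\ s^{(d-1)/2}\xi_d\big).$$
The map $\xi\mapsto\zeta$ has determinant 1. Our model solution is
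$$U_\Gamma=s\Big(\frac{|p|^2}2+\frac{z^2}{2(1+b)}\Big)=\frac{s|p|^2}{2}+\frac{s^{d+1}}{d(d+1)}.$$
Since $H[U_\Gamma/s]=I$, the function $U_\Gamma+s\eta$ is convex when $I+H[\eta]\ge0$, and
$$\det D^2(U_\Gamma+s\eta)=\det(I+H[\eta]).\tag{3.1}$$
Thus $s\eta$ solves the linearised equation at $U_\Gamma$ exactly when $\mathcal A\eta=0$. Below, $\nabla\eta$ is the gradient in $(p,z)$.

**Lemma 3.1.** *Let $\eta$ be smooth in $\Gamma_1$, with $|\eta|\le1$ and $\mathcal A\eta=0$. Then $|\nabla\eta|+|H[\eta]|\le C$ in $\Gamma_{1/2}$. Moreover, there are an affine function $\eta_0(p)$ and a symmetric matrix $S$ with $|S|\le C$ such that, in $\Gamma_{1/2}$,*
$$\Big|\eta-\eta_0(p)-\frac{p\cdot Sp}2+\frac{(\operatorname{tr}S)\,z^2}{2(1+b)}\Big|\le C(|p|+z)^3.$$

*Proof.* The function $z^{1-b}$ is annihilated by $\mathcal A$ and tends to $+\infty$ as $z\to0$. By subtracting small multiples of it, we see that bounded subsolutions obey the maximum principle with no boundary condition on $\{z=0\}$.

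Mollify $\eta$ in $p$, so that its $p$-derivatives are bounded. Let $\chi(p,z)$ be a smooth cutoff that is even in $z$. Then $\mathcal A(\chi^2)$ is bounded, and
$$\mathcal A(\chi^2\eta_{p_i}^2+C_1\eta^2)\ge\big(2C_1-8|\nabla\chi|^2-|\mathcal A(\chi^2)|\big)\eta_{p_i}^2\ge0$$
for large $C_1$. The maximum principle gives $\chi^2\eta_{p_i}^2\le C_1$, independently of the mollification. Iterating, we obtain $|D_p^j\eta|\le C_j$ in $\Gamma_{3/4}$ for all $j$.

The equation reads $(z^b\eta_z)_z=-z^b\Delta_p\eta$. Since $b>1$ and $\eta$ is bounded, the constant of integration vanishes:
$$\eta_z(p,z)=-z^{-b}\int_0^zt^b\,\Delta_p\eta(p,t)\,dt.\tag{3.2}$$
The same formula holds for each $p$-derivative of $\eta$. This bounds $\eta_z/z$ and $\nabla_p\eta_z$, and the equation then bounds $\eta_{zz}$. It also shows that all $p$-derivatives are Lipschitz up to $z=0$.

Take $S=D_p^2\eta(0,0)$. Then $\Delta_p\eta(p,t)=\operatorname{tr}S+O(|p|+t)$. The expansion follows by integrating (3.2) and applying Taylor's theorem to $\eta(\cdot,0)$. ∎

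The next lemma improves the error in Lemma 2.2 to one that vanishes at the apex.

**Lemma 3.2.** *Let $u$ be convex on $\mathbb R^d$, with $|u-U_\Gamma|\le s$ in $\Gamma_1$, and let $\mu_u$ be $\varepsilon$-uniform in $\Gamma_1$. Let $v=U_\Gamma+s\eta$ be convex on $\Gamma_{1/2}$, with $|\eta|+|\nabla\eta|\le1$. Then both statements of Lemma 2.2 hold on $\Omega=\Gamma_{1/2}$ with the error $C\varepsilon^{\gamma/2}s$ in place of $C\varepsilon^\gamma$.*

*Proof.* Since $|u-v|\le2s$, we may assume that $\varepsilon$ is small. Each point of $\Gamma_{1/2}$ at height $s$ is the centre of a ball of radius $cs$ in $\Gamma_1$, on which $|u|\le Cs$. Hence $u$ is $C$-Lipschitz on $\Gamma_{1/2}$. So is $v$, by differentiation. Put $s_0=\varepsilon^{\gamma/2}$. Lemma 2.2 gives both conclusions where $s\ge s_0$. It remains to consider $\Gamma'=\Gamma_{1/2}\cap\{s<s_0\}$.

For fixed $p$, the quotient $u/s$ is nondecreasing in $s$, while $v/s$ varies by at most $Cs_0$ on $0<s\le s_0$. This proves the first statement.

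For the second, let $h(y)=\lim_{t\downarrow0}v(ty)/t$. This function is convex and homogeneous of degree 1, and $h\le v\le h+Cs_0s$ on $\Gamma'$. On $\partial\Gamma'$ we already know that $u\ge h-C_1s_0s$. Suppose that, for some $a>0$,
$$u<h-(C_1s_0+2a)s\quad\text{at a point }y_0\in\Gamma'.$$
Choose $x_0\in\partial h(y_0)$. Then $x_0\cdot y\le h(y)$, with equality at $y_0$. Since $|y|\le Cs$ on $\Gamma'$, for every $x$ within distance $ca$ of $x_0-(C_1s_0+a)e_d$ the function $u(y)-x\cdot y$ is nonnegative on $\partial\Gamma'$ and negative at $y_0$. It has an interior minimum, so $x\in\partial u(\Gamma')$. Therefore
$$ca^d\le\mu_u(\Gamma')\le s_0^d+\varepsilon\le2s_0^d.$$
Thus $a\le Cs_0$, and $u\ge h-Cs_0s\ge v-Cs_0s$ on $\Gamma'$. ∎

### 3.2 Improvement of flatness

We treat two geometries together.

**Ball case.** Let $\Omega_r=B_r$, $U=|y|^2/2$, $\varpi=1$, $D_t=tI$ and $\mathcal G=SL(d)$.

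**Cone case.** Let $\Omega_r=\Gamma_r$, $U=U_\Gamma$, $\varpi=s$ and
$$D_t(y',s)=(t^{1+2/d}y',\,t^{2/d}s).$$
This map sends $(p,z)$ to $(tp,tz)$ and has determinant $t^{d+1}$. Let $\mathcal G$ consist of the linear maps $(y',s)\mapsto(By',as)$ with $a>0$ and $a\det B=1$.

In both cases $\mathcal G$ commutes with $D_t$, and
$$D_t\Omega_r=\Omega_{tr},\qquad U^{D_t}=U,\qquad \varpi^{D_t}=t^{-2}\varpi.\tag{3.3}$$

**Definition 3.1.** A convex function $u:\mathbb R^d\to\mathbb R$ is *$\delta$-flat* if $u(0)=0$ and $|u-U|\le\delta\varpi$ in $\Omega_1$.

**Lemma 3.3.** *There are $\tau\in(0,1/8)$ and $C$ such that, in either case, the following holds for all sufficiently small $\delta>0$. If $u$ is $\delta$-flat and $\mu_u$ is $\delta^q$-uniform in $\Omega_1$, then $(u-\ell)^{AD_\tau}$ is $\delta/2$-flat for some linear function $\ell$ and some $A\in\mathcal G$ with $|A-I|\le C\delta$.*

*Proof.* Let $u_k$ satisfy the hypotheses with $\delta_k\to0$. It suffices to obtain the conclusion along a subsequence, with $\tau$ and $C$ depending only on $d$. By Lemma 2.3 we may assume that
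$$\eta_k:=\frac{u_k-U}{\delta_k\varpi}\to\eta\quad\text{locally uniformly in }\Omega_1,\qquad|\eta|\le1.$$
In the ball case $\eta$ is harmonic and $\eta(0)=0$. In the cone case $\mathcal A\eta=0$.

*Step 1: In the cone case the convergence is uniform on $\Gamma_{1/4}$.* Fix $t\in(0,1/4)$ and set
$$W=t\sum_{i=1}^{d-1}\sum_\pm X_{i,\pm}^{-1/2},\qquad X_{i,\pm}=(p_i\pm\tfrac12)^2+z^2+t^2.$$
For each $X=X_{i,\pm}$,
$$\mathcal AX^{-1/2}=3(X-t^2)X^{-5/2}-(2+b)X^{-3/2}\le(1-b)X^{-3/2}.$$
On $\Gamma_{1/2}$ we therefore have $\mathcal AW\le-ct$ and $W\ge ct$, and $W$, $\nabla W$, $H[W]$ are bounded in terms of $t$.

We have $3W>2$ on the part of $\partial\Gamma_{1/2}$ where $0<z\le t$. The part where $z\ge t$ is a compact subset of $\Gamma_1$. Hence, for large $k$, the functions
$$v_k^\pm=U+\delta_ks(\eta\pm3W)$$
satisfy $v_k^-\le u_k\le v_k^+$ on $\partial\Gamma_{1/2}$. By Lemma 3.1 and (3.1), they are convex for large $k$, with
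$$\det D^2v_k^\pm=1\pm3\delta_k\mathcal AW+O_t(\delta_k^2).$$
Thus $\det D^2v_k^+\le1\le\det D^2v_k^-$. Lemma 3.2, with $\varepsilon^{\gamma/2}=\delta_k^2$, gives $|\eta_k-\eta|\le3W+C\delta_k$. Since $W\le Ct$ on $\Gamma_{1/4}$ and $t$ is arbitrary, the claim follows.

*Step 2: Absorbing the quadratic term.* In the ball case let $S=D^2\eta(0)$, which has trace zero, and put $A_k=\exp(\delta_kS/2)$. In the cone case take $S$ from Lemma 3.1 and put
$$A_k(y',s)=\big((a_k(I+\delta_kS))^{1/2}y',\ a_ks\big),\qquad a_k=\det(I+\delta_kS)^{-1/(d+1)}.$$
Then
$$U_\Gamma\circ A_k=s\Big(\frac{p\cdot(I+\delta_kS)p}2+\frac{z^2}{2(1+b)\det(I+\delta_kS)}\Big),$$
and $s\eta_0(p)$ is linear in $y$.

In both cases $A_k\in\mathcal G$ and $|A_k-I|\le C\delta_k$. The second-order expansion of $\eta$ gives a linear function $\ell$ such that
$$|u_k-\delta_k\ell-U\circ A_k|\le(C\tau^3+o(1))\,\delta_k\varpi\quad\text{in }\Omega_{2\tau}.$$
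By (3.3), $(u_k-\delta_k\ell)^{A_k^{-1}D_\tau}$ is $(C\tau+o(1))\delta_k$-flat. Choose $\tau$ with $C\tau\le1/4$. ∎

**Theorem 3.4.** *There is $\delta_*>0$ with the following property, in either case. Let $u$ be $\delta$-flat. For $0\le j\le J$, let $\mu_u$ be $(\varepsilon_j\det D_{\tau^j})$-uniform in $\Omega_{2\tau^j}$, where $\varepsilon_j>0$. Assume that*
$$\bar\delta:=\delta+\sum_{j=0}^J\varepsilon_j^{1/q}\le\delta_*,$$
*and put $r=\tau^J/2$. Then:*

1. *$(u-\ell)^{D_r}$ is $C\bar\delta$-flat for some linear function $\ell$.*
2. *If $u$ is affine on $[0,y]$, then $y\in\Omega_r$. In the cone case this is asserted for positive multiples $y$ of $e_d$.*
3. *In the cone case, if $\partial u(0)$ is a $d$-dimensional polytope, then it has a face with an outer normal $(p,1)$ satisfying $|p|_\infty<r$.*

*Proof.* Define $\delta_0=\delta+\varepsilon_0^{1/q}$ and $\delta_{j+1}=\delta_j/2+\varepsilon_{j+1}^{1/q}$, so that $\sum_j\delta_j\le2\bar\delta$. Starting from $\ell_0=0$ and $T_0=I$, we construct linear functions $\ell_j$ and maps $T_j=A_0\cdots A_{j-1}\in\mathcal G$, with $|A_i-I|\le C\delta_i$, such that
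$$u_j=(u-\ell_j)^{T_jD_{\tau^j}}\quad\text{is }\delta_j\text{-flat}.$$
Suppose this has been done up to $j$. Then $|T_j-I|\le C\bar\delta$, so $\Omega_{1/2}\subset T_j\Omega_1\subset\Omega_2$ if $\delta_*$ is small. By (2.1), $\mu_{u_j}$ is $\varepsilon_j$-uniform in $\Omega_1$, and $\varepsilon_j\le\delta_j^q$. Lemma 3.3 provides the next step. Since $|U\circ T_J^{-1}-U|\le C\bar\delta\varpi$ on $\Omega_{1/2}$, part 1 follows.

For part 2, suppose that $y\notin\Omega_r$. Then $(u-\ell)^{D_r}$ is affine on $[0,\hat y]$, where $\hat y$ is a unit vector in the ball case and the centre of the base of $\Gamma_1$ in the cone case. But $U(\hat y)-2U(\hat y/2)\ge c$, which contradicts part 1 for small $\delta_*$.

For part 3, let $h(y)=\lim_{t\downarrow0}u(ty)/t$ be the support function of $\partial u(0)$, and put $f(p)=(h-\ell)(p,1)$. By part 1,
$$\big|f(p)-\tfrac12|p|^2\big|\le C\bar\delta r^2\quad\text{for }|p|_\infty\le r.$$
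For small $\delta_*$, the minimisers of the convex function $f$ therefore form a nonempty compact subset of $\{|p|_\infty<r\}$. Let $p_*$ be an extreme point of this set. Then $f$ is not affine on any segment centred at $p_*$. On the other hand, $h$ is linear on each normal cone of the polytope. So the normal cone containing $(p_*,1)$ in its relative interior is a ray, and $(p_*,1)$ is the normal of a face. ∎

## 4 Counting faces

We return to the potential $u$ of Lemma 2.1 and assume that
$$\frac1n\sum_{j=2}^nm_j^4\le\kappa.\tag{4.1}$$
The volume $M$ of the chosen grain does not enter this condition. We also assume that $M\le n/\lambda$, where $\lambda\ge2$ is a large constant to be fixed later.

Let $\nu$ be $\mu_u$ with the atoms on $\Lambda$ removed. Its expectation is $\bar m\mathcal L^d$, where $\bar m=1-M/n\ge1/2$.

**Definition 4.1.** Let $\beta=1/(10d+8)$. Given a bounded open convex set $P$, use John's theorem to fix a parallelepiped containing $P$ with volume at most $C(d)|P|$. Cut it into $n_P^d$ congruent half-open parallelepipeds, where $n_P=\lceil|P|^\beta\rceil$, and call their intersections with $P$ *pieces*. We say that $P$ is *good* if it contains at most $2|P|$ seeds outside $\Lambda$ and every piece $E$ satisfies
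$$\big|\nu(E)-\bar m|E|\big|\le|P|\,n_P^{-d-1}.$$
Otherwise $P$ is *bad*.

**Lemma 4.1.** *If $P$ is good, then $\nu/\bar m$ is $C(d)|P|^{1-\beta}$-uniform in $P$. If $P\subseteq B_{2\lambda n^{1/d}}$ is deterministic, then*
$$\mathbb P(P\text{ is bad})\le C(\Lambda_0,\kappa,\lambda)\,|P|^{-3/2}.$$

*Proof.* The boundary of a convex set meets at most $Cn_P^{d-1}$ of the small parallelepipeds. If $P$ is good, each piece has volume and $\nu$-mass at most $C|P|n_P^{-d}$. Summing over the pieces gives a total error of at most $C|P|/n_P$, which proves the first statement.

For the second we may assume that $|P|\ge1$. For $E\subseteq P$, write $\nu(E)=\sum_{j\ge2}m_j\xi_j$ with $\xi_j=\#((y_j+\Lambda)\cap E)$. The $\xi_j$ are independent, are bounded in terms of $\Lambda_0$ and $\lambda$, and have mean $|E|/n$. By (4.1),
$$\mathbb E\big|\nu(E)-\bar m|E|\big|^4\le C\Big(\frac{|P|}n\sum_{j\ge2}m_j^2\Big)^2+C\frac{|P|}n\sum_{j\ge2}m_j^4\le C|P|^2.$$
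The same bound holds for the centred number of seeds. Markov's inequality and a union bound give a failure probability of at most $Cn_P^{5d+4}|P|^{-2}\le C|P|^{-3/2}$. ∎

Let $\rho_j=\tau^j\lambda n^{1/d}$ for $j\ge0$. Let $\hat\rho$ be the largest $\rho_j$ for which $B_{2\rho_j}$ is bad, or $0$ if there is none. Define $R$ by $|B_R|=M$. Summing the bound in Lemma 4.1 gives
$$\mathbb E\hat\rho^{\,d}\le C,\qquad\mathbb P(\hat\rho\ge R)\le CM^{-3/2},\tag{4.2}$$
with $C=C(\Lambda_0,\kappa,\lambda)$.

**Lemma 4.2.** *If $\rho_J>\hat\rho$, then $u^{\rho_0I}$ satisfies the flatness and uniformity hypotheses of Theorem 3.4 in the ball case, with*
$$\bar\delta\le C\big(\lambda^{-c}+\rho_J^{-c}+(M/\rho_J^d)^c\big),\tag{4.3}$$
*where $c,C$ depend only on $\Lambda_0$. If $\lambda$ is large enough, then*
$$N\le C(\Lambda_0,\lambda)\,(1+M+\hat\rho^{\,d}).\tag{4.4}$$

*Proof.* By Lemma 2.1, $u^{\rho_0I}$ is $C\lambda^{-2}$-flat. For $j\le J$, the ball $B_{2\rho_j}$ is good and contains at most $C(1+\rho_j^d/n)$ points of $\Lambda$. We may therefore take
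$$\varepsilon_j=C\big(\rho_j^{-\beta d}+M/\rho_j^d+M/n\big).$$
The last term is at most the middle one, except for at most $C\log\lambda$ indices, and it is always at most $1/\lambda$. Summing geometric series proves (4.3).

Choose $\lambda$ and $C_1$ so large that the right-hand side of (4.3) is at most $\delta_*$ whenever $\rho_J>C_1(1+M)^{1/d}$. Put $\rho=\max\{\hat\rho,C_1(1+M)^{1/d}\}$. If $\rho_0\le\rho$, then (4.4) follows from $N\le Cn$. Otherwise take the last $J$ with $\rho_J>\rho$. By Theorem 3.4(2), all neighbours lie in the good ball $B_{2\rho_J}$. This ball contains at most $C(\lambda^d+\rho^d)$ seeds. ∎

To describe $u$ at the scale $R$ we need the following classification, due to Jörgens for $d=2$ and to Jin and Xiong in general. Let
$$\Phi(y)=\int_0^{|y|}(1+t^d)^{1/d}\,dt.$$

**Theorem 4.3** ([13], [12, Theorem 1.1]). *If $v:\mathbb R^d\to\mathbb R$ is convex and $\mu_v=\mathcal L^d+|B_1|\delta_0$, then $v-\Phi\circ A$ is affine for some matrix $A$ with $\det A=1$.*

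**Lemma 4.4.** *Let $\delta>0$ and let $\lambda$ be sufficiently large in terms of $\delta$ and $\Lambda_0$. If $\lambda\le M\le n/\lambda$ and $\hat\rho<R$, then there is a linear function $\ell$ with*
$$|u^{RI}-\ell-\Phi|\le\delta|y|\quad\text{in }B_1.$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\lambda\to\infty$. Along it, $R\to\infty$ and $R/n^{1/d}\to0$. Let $v_k$ be obtained from $u^{RI}$ by subtracting a supporting linear function at $0$, so that $v_k\ge0=v_k(0)$.

Fix a large $a$ and choose $\rho_J\in[2aR,2aR/\tau)$. By (4.3) and Theorem 3.4(1), for large $k$ there is $x_k$ with
$$\big|v_k-x_k\cdot y-\tfrac12|y|^2\big|\le Ca^{2-c}\quad\text{in }B_a.$$
Evaluating at the point of length $a^{1-c/2}$ in the direction $-x_k$, and using $v_k\ge0$, gives $|x_k|\le Ca^{1-c/2}$. Hence a subsequence of $v_k$ converges locally uniformly on $\mathbb R^d$ to a convex function $v$ with $v=|y|^2/2+o(|y|^2)$ at infinity.

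The balls $B_{2\rho_J}$ are good, $\bar m\to1$, and the nonzero points of $\Lambda/R$ tend to infinity. By weak continuity of the Monge–Ampère measure, $\mu_v=\mathcal L^d+|B_1|\delta_0$. Theorem 4.3 applies, and the behaviour at infinity forces $A$ to be orthogonal. After subtracting a linear function, we have $v_k\to\Phi$ locally uniformly.

The convex sets $\partial v_k(0)$ have volume $|B_1|$ and lie in $B_{1+o(1)}$, so they converge to $\overline{B_1}$. For fixed $t\in(0,1)$ and $0<|y|\le t$, convexity now gives
$$1-o(1)\le\frac{v_k(y)}{|y|}\le\frac{v_k(ty/|y|)}t\le1+t+o(1).$$
Also $1\le\Phi(y)/|y|\le1+t$ there. Since $t$ is arbitrary, $(v_k-\Phi)/|y|\to0$ uniformly on $B_1\setminus\{0\}$. This is a contradiction. ∎

**Theorem 4.5.** *Assume (4.1). There are $c,C>0$, depending only on $\Lambda_0$ and $\kappa$, such that if $M\le cn$, then*
$$c\,(1+M)^{\frac{d-1}{d+1}}\le\mathbb EN\le C\,(1+M)^{\frac{d-1}{d+1}}$$
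*and*
$$\mathbb P\Big(cM^{\frac{d-1}{d+1}}\le N\le CM^{\frac{d-1}{d+1}}\Big)\ge1-CM^{-\alpha/12}.$$

*Proof.* We choose constants in the following order: a small angle $\theta_0$, then $\lambda$, and then a large volume $M_*$. Once these are fixed, we may assume that $M$ is larger than any given constant. Indeed, for bounded $M$ the theorem follows from $N\ge d+1$, (4.2) and (4.4). In Steps 1–4, assertions about $u$ and $N$ are made on the event $\{\hat\rho<R\}$.

*Step 1: Flatness in every direction.* Let $\ell$ be given by Lemma 4.4. For a unit vector $\omega$, fix a rotation $O_\omega$ with $O_\omega e_d=\omega$. Using the dilations of the cone case, define
$$u_\omega=\Big(\bar m^{-1/d}\,(u^{RI}-\ell)\circ O_\omega-s\Big)^{D_{\theta_0}}.$$
We have
$$\Phi=|y|+\frac{|y|^{d+1}}{d(d+1)}+O(|y|^{2d+1}),\qquad|y|=s\sqrt{1+|p|^2}.$$
Hence $|\Phi-s-U_\Gamma|\le C\theta_0^4s$ in $\Gamma_{\theta_0}$. By (3.3), $u_\omega$ is $\big(C\theta_0^2+C\theta_0^{-2}(\delta+\lambda^{-1})\big)$-flat. Choose $\theta_0$, then $\delta$, then $\lambda$, so that every $u_\omega$ is $\delta_*/2$-flat. We also take $\lambda$ large enough that (4.4) holds and $B_{2R}\cap\Lambda=\{0\}$.

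*Step 2: Sectors.* Put
$$\theta_k=\tau^k\theta_0,\qquad M_k=M\theta_k^{d+1},\qquad\text{so that}\qquad\theta_k^{1-d}=(M/M_k)^\alpha.$$
Let $k_*$ be the last index with $M_k\ge M_*$. For $0\le k\le k_*$, let $\Sigma_k$ be a maximal $\theta_k$-separated subset of the unit sphere, and let $\pi_k(\omega)$ be a point of $\Sigma_k$ nearest to $\omega$. The *sectors of level $k$* are
$$P_k(\omega')=\Big\{y:\ 0<|y|<C_0R\theta_k^{2/d},\ \ \Big|\frac y{|y|}-\omega'\Big|<C_0\theta_k\Big\},\qquad\omega'\in\Sigma_k.$$
Here $C_0=C_0(d)$ is chosen so that $RO_\omega\Gamma_{2\theta_k}\subseteq P_k(\pi_k(\omega))$ for all $\omega$. We may assume that $\theta_0$ was chosen with $C_0\theta_0^{2/d}<1$. The sectors are then convex subsets of $B_R\setminus\{0\}$. At level $k$ there are at most $C(M/M_k)^\alpha$ of them, they have bounded overlap, and each has volume comparable to $M_k$.

Let $Z_k$ be the number of bad sectors of level $k$, and put
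$$X=\sum_{k=0}^{k_*}M_kZ_k.$$
Let $k(\omega)$ be the first $k\le k_*$ for which $P_k(\pi_k(\omega))$ is bad, or $k_*+1$ if there is none. By (2.1) and Lemma 4.1, for $k<k(\omega)$ the function $u_\omega$ satisfies the uniformity hypothesis of Theorem 3.4 with $\varepsilon_k=CM_k^{-\beta}$. For large $M_*$,
$$\sum_{k\le k_*}\varepsilon_k^{1/q}\le CM_*^{-\beta/q}\le\delta_*/2.$$
Thus, whenever $k(\omega)\ge1$, the cone case of Theorem 3.4 applies to $u_\omega$ with $J=k(\omega)-1$.

*Step 3: Upper bound.* We claim that
$$N\le C(M^\alpha+X).\tag{4.5}$$
If $Z_0\ge1$, then $X\ge\theta_0^{d+1}M$, and (4.5) follows from (4.4).

Suppose that $Z_0=0$. Let $y$ be a neighbour, $\omega=y/|y|$ and $k=k(\omega)\ge1$. By Theorem 3.4(2), $y$ lies in the good sector $P_{k-1}(\pi_{k-1}(\omega))$, which contains at most $CM_{k-1}$ seeds.

The neighbours with $k=k_*+1$ therefore number at most $C(M/M_{k_*})^\alpha M_{k_*}\le CM^\alpha$, because $M_{k_*}$ is comparable to the constant $M_*$. If $k\le k_*$, then $\pi_{k-1}(\omega)$ is within $2\theta_{k-1}$ of the axis of a bad sector of level $k$. There are at most $CZ_k$ such points of $\Sigma_{k-1}$, so this value of $k$ contributes at most $CM_kZ_k$ neighbours. Summing over $k$ and using Lemma 2.1 proves (4.5).

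*Step 4: Lower bound.* Suppose that $X\le M^\alpha$. The directions with $k(\omega)\le k_*$ have spherical measure at most
$$C\sum_kZ_k\theta_k^{d-1}=CM^{-\alpha}\sum_kZ_kM_k^\alpha\le CM_*^{\alpha-1},$$
where $C=C(d)$. For large $M_*$ this is less than half the measure of the sphere. By Theorem 3.4(3), every other direction is within $C\theta_{k_*}$ of the unit outer normal of a face of $K$. So $N$ caps of radius $C\theta_{k_*}$ cover half of the sphere, and
$$N\ge c\,\theta_{k_*}^{1-d}\ge cM^\alpha.\tag{4.6}$$

*Step 5: The size of $X$.* By Lemma 4.1,
$$\mathbb E[M_kZ_k]\le CM_k(M/M_k)^\alpha M_k^{-3/2}\le CM^\alpha M_k^{-1/2},\tag{4.7}$$
with $C$ independent of $M_*$. We can therefore fix $M_*$ so that, in addition, $\mathbb EX\le M^\alpha/3$.

A given seed has at most one periodic copy in $B_R$. The probability that it has a copy in a sector of level $k$ is at most $CM\theta_k^2/n$. By bounded overlap, resampling one seed changes $Z_k$ by at most $C$, and changes nothing unless the old or new position is in such a sector. The Efron–Stein inequality gives
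$$\operatorname{Var}Z_k\le CM\theta_k^2=CM_k(M/M_k)^\alpha\le CM_kM^\alpha.$$
Write $X=X'+X''$, where $X'$ contains the terms with $M_k\le M^{\alpha/6}$. The standard deviation of $X'$ is at most
$$C\sum_{M_k\le M^{\alpha/6}}M_k^{3/2}M^{\alpha/2}\le CM^{3\alpha/4},$$
and (4.7) gives $\mathbb EX''\le CM^{11\alpha/12}$. By the inequalities of Chebyshev and Markov,
$$\mathbb P(X>M^\alpha)\le\mathbb P\big(X'>\tfrac23M^\alpha\big)+\mathbb P\big(X''>\tfrac13M^\alpha\big)\le CM^{-\alpha/12}.$$

Together with (4.2), (4.5) and (4.6), this proves the probability estimate, and hence the lower bound on $\mathbb EN$. On the event $\{\hat\rho\ge R\}$, (4.4) gives $N\le C(1+\hat\rho^{\,d})$. Therefore
$$\mathbb EN\le C(M^\alpha+\mathbb EX)+C(1+\mathbb E\hat\rho^{\,d})\le CM^\alpha.\qquad∎$$

**Remark 4.1.** Lemma 4.4 and (4.2) also show that, if $M\to\infty$ and $M/n\to0$, then a translate of $K/R$ converges in probability to the closed unit ball in the Hausdorff metric.

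## 5 Consequences for polycrystalline RVEs

**Example 5.1 (A coarse grain in a fine matrix).** Let $M\le cn$ be large and let all other volumes be equal. Then (4.1) holds with an absolute constant. By the isoperimetric inequality, $K$ has surface area at least $cM^{(d-1)/d}$. If the adjacent grains had bounded diameters, $K$ would have at least $cM^{(d-1)/d}$ faces. Theorem 4.5 shows that it has far fewer.

This forces the adjacent grains to be flat. On the event $N\le CM^\alpha$, at least half of $\partial K$ is covered by faces of area at least
$$\frac{\mathcal H^{d-1}(\partial K)}{2N}\ge cM^{\alpha/d}.$$
The grain across such a face has diameter at least $cM^{1/(d(d+1))}$. If its volume is $m_j$, then by convexity its thickness normal to the face is at most $Cm_jM^{-\alpha/d}$. For the matrix grains in three dimensions, these bounds are $cM^{1/12}$ and $CM^{-1/6}$, so the aspect ratio is at least $cM^{1/4}$.

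**Example 5.2 (Log-normal volumes).** Let $d=3$. As in [2, Example 5.1], take $m_j$ proportional to $e^{\sigma g_j}$, where $\sigma>0$ and the $g_j$ are independent standard normal variables, independent of the seeds. By the law of large numbers, $n^{-1}\sum_jm_j^4\to e^{6\sigma^2}$ almost surely. Conditionally on the volumes, Theorem 4.5 therefore applies to every grain once $n$ is large. Grain $j$ has of order $\sqrt{1+m_j}$ faces on average, with constants independent of $j$ and $n$. The largest volume is $M=\exp\big((\sigma+o(1))\sqrt{2\log n}\big)$, and that grain has between $c\sqrt M$ and $C\sqrt M$ faces with probability tending to 1.

**Example 5.3 (Sparsity of the Hessian).** Suppose that $n^{-1}\sum_{j=1}^nm_j^4\le\kappa$. This covers all three types of microstructure in [2, Example 5.1]. Then $m_j\le(\kappa n)^{1/4}\le cn$ for large $n$, so the expected total number of faces is at most
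$$C\sum_j(1+m_j)^\alpha\le2Cn.$$
By the formula in [2, Theorem 2.5], an off-diagonal entry of the Hessian of the Kantorovich function is nonzero only if the two grains share a face. At the solution, this matrix therefore has $O(n)$ nonzero entries in expectation.

**Remark 5.1.** Theorem 4.5 gives the order of $N$. We have not shown that $N/M^\alpha$ converges. The theorem also concerns independent uniform seeds, and does not cover the seeds produced by the regularisation (Lloyd) steps of [2, Section 4]. Example 5.1 quantifies the distortion that those steps would have to remove.
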